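# Testing for a common efficient price under one-sided errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bid and ask quotes are modelled as point processes with intensity of order $n$ below and above two continuous Itô semimartingales with bounded characteristics. We determine how large the quadratic variation of the difference of the two boundaries must be to be distinguishable from zero. The minimax separation rate is $n^{-8/15}$, although volatility itself can be estimated only at rate $n^{-1/3}$. The quote intensities may be unknown and may react to the past. They must be bounded above and below and Lipschitz in the distance from the boundary, and the drift must satisfy a predictability condition. For Poisson quotes with known constant intensities, the drift condition can be dropped at the cost of a factor $(\log n)^{1/5}$. If one of the two streams consists of trades with centred noise, the separation rate under the drift condition is $n^{-2/5}$. We also obtain the corresponding local minimax estimation rates and, for càdlàg volatility, a feasible joint central limit theorem at every rate slower than the optimal one.

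## 1. Introduction

Consider several streams of prices, such as the bids, asks and trades of one asset, each governed by a latent efficient price. Bibinger, Jirak and Reiß [6] model ask quotes as a Poisson point process above the graph of this price. They prove that its quadratic variation can be estimated at the optimal rate $n^{-1/3}$, compared with $n^{-1/4}$ under regular noise [8]. Their paper ends with the question whether bids, asks and trades have the same efficient price, or at least the same integrated volatility. Any pooling of these streams presupposes a positive answer. Our objective is to find out how precisely the data can decide the question.

Let the latent prices $X=(X^1,\dots,X^d)^\top$ form a continuous Itô semimartingale
$$X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad c_t=\sigma_t\sigma_t^\top,\qquad \Sigma=\int_0^1c_t\,dt, \tag{1.1}$$
on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$. For each $j$ we observe a marked point process on $[0,1]\times\mathbb R$ of one of three types.

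- An *ask stream* has $(\mathcal F_t)$-compensator
$$n\,\lambda^j_t(y-X^j_t)\,\mathbf 1(y>X_t^j)\,dt\,dy. \tag{1.2}$$
- A *bid stream* is its mirror image below $X^j$.
- A *trade stream* has arrival intensity $n\lambda_t^j$ and marks $X^j_t+\varepsilon$, where $\varepsilon$ has a centred conditional law $G^j_t$.

The model of [6] is a single ask stream with constant $\lambda$. Here $\lambda^j$ may depend on past prices and on past orders in all streams.

For a fixed $u\in\mathbb R^d$ put $D=u^\top X$ and $V=\langle D,D\rangle_1=u^\top\Sigma u$. For $u=(-1,1)^\top$, the hypothesis $V=0$ says that two streams have the same efficient price up to a process of finite variation. Such a process has to be allowed, since it represents processing and inventory costs. Our results are expressed through the noise level
$$\nu=\begin{cases}n^{-2/3}&\text{if all streams are quote streams,}\\ n^{-1/2}&\text{otherwise.}\end{cases} \tag{1.3}$$
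Under Assumptions 3.1 and 3.2 below, the following rates are attained for every $d$. They are minimax optimal for any two streams and $u=(-1,1)^\top$.

| Problem | Quotes only | With trades |
|---|---|---|
| Testing $V=0$ | $n^{-8/15}$ | $n^{-2/5}$ |
| Estimating $V$ when $u^\top c_tu\le v$, for $\nu^{4/5}\le v\le1$ | $v^{3/4}n^{-1/3}+n^{-8/15}$ | $v^{3/4}n^{-1/4}+n^{-2/5}$ |
| Estimating $\Sigma$ | $n^{-1/3}$ | $n^{-1/4}$ |

In these problems, $n$ quotes are thus worth $n^{4/3}$ observations with regular noise.

The upper bounds face one main obstacle. A local minimum of quotes has a bias of order $n^{-1/3}$, which depends on volatility and intensity through the law of a Brownian area [6]. This bias is far larger than the discrepancies we want to detect. We remove it by a reflection which requires no knowledge of volatility or intensity.

For the lower bound, the difficulty is that, given one boundary, displacements of the other of order $1/n$ are already visible. The experiment becomes regular only after averaging over the common Brownian path. We split the Poisson intensity into a continuum of smooth components and absorb the displacement by a Cameron–Martin shift fitted to them.

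The literature on one-sided noise has developed spot volatility inference [2], jump tests [5] and estimation of the noise tail [3]. We know of no published results on covariation or on equality of boundaries in this model. For regular noise, efficient covariation estimation is treated in [4]. The hypothesis $V=0$ is related to the rank hypotheses of [11] and [14], and of [7] under regular noise.

Several of our tools have predecessors. The reflection is a sequential form of the endpoint estimator of Robson and Whitlock [15]. Martingale methods for unbiased estimation of boundary functionals are due to Reiß and Selk [13]. After reflecting, we combine refresh times [1], pre-averaging [10] and Zhou's autocovariance correction [16]. The lower bound refines the two-component splitting of the intensity in [6] and uses mixtures in the manner of [9].

Section 2 constructs the estimator. Section 3 states the risk bounds, the test and the central limit theorem. Section 4 gives the lower bounds and Section 5 discusses limitations. Proofs are in the Appendix.

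## 2. Covariation estimation based on local records

Put $h=n^{-2/3}$, so that $nh^{3/2}=1$. For an ask stream with points $(t_i,Y_i)$ and $t\ge h$, let
$$Z_t=\min\{Y_i:\ t-h\le t_i<t\}.$$
We call a quote $(t,Y)$ a *record* if $Y<Z_t$, and assign to it the *reflected value*
$$\widehat X_t=2Y-Z_t. \tag{2.1}$$
The barrier $Z$ is predictable. If $\lambda_t(z)$ does not depend on $z$, a record arriving at time $t$ is uniformly distributed on $(X_t,Z_t)$, whatever the value of $\lambda_t$. Since
$$\int_{X_t}^{Z_t}(2y-Z_t-X_t)\,dy=0, \tag{2.2}$$
the errors $\widehat X_t-X_t$ are then martingale differences. We obtain about $n^{2/3}$ observations of $X$ at stopping times, with centred errors of size $n^{-1/3}$.

For bids we use the sliding maximum, reverse the inequality and keep (2.1). In a trade stream every point counts as a record, with $\widehat X_t=Y$. Let $\tau^j(t)$ be the time of the first record of stream $j$ strictly after $t$.

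Fix a block length $H\in[\nu,1]$. Starting from $T_0=0$, define
$$S_k=T_{k-1}+h,\qquad T_k=\max_j\tau^j(S_k+H),\qquad \bar X_k^j=\frac1H\int_{S_k}^{S_k+H}\widehat X^j_{\tau^j(t)}\,dt. \tag{2.3}$$
It matters that we interpolate by the *next* record. The weight of a record is then known before its mark is drawn, so the martingale property survives although the record times depend on the price.

With $r_k=\bar X_k-\bar X_{k-1}$ and $N=\max\{k:T_k\le1\}$, the estimators are
$$\widehat\Sigma_H=\sum_{k=3}^N\big(r_kr_k^\top+r_kr_{k-1}^\top+r_{k-1}r_k^\top\big),\qquad \widehat V_H=u^\top\widehat\Sigma_Hu. \tag{2.4}$$

## 3. The convergence rate of the estimator and the test

All processes are defined on $[0,\infty)$ and observed on $[0,1]$. The model, including $X$ and the filtration, may depend on $n$. Fix $A\ge3$. The symbol $\lesssim$ hides constants depending only on $A$, $d$, $u$ and the order of the moment considered.

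**Assumption 3.1.** We have $|b_t|\le A$ and $\|c_t\|\le A$. All $\lambda^j$ are predictable with values in $[A^{-1},A]$. For quote streams, $z\mapsto\lambda^j_t(z)$ is $A$-Lipschitz. For trade streams, $G^j$ is predictable with $\int z\,G^j_t(dz)=0$ and $\int z^8G_t^j(dz)\le A$.

No regularity in time is imposed, and $c_t$ may be singular. The next condition limits how fast the drift can react to new information.

**Assumption 3.2.** For every finite stopping time $T$ and every $s>0$,
$$\mathbb E\big|b_{T+s}-\mathbb E[b_{T+s}\mid\mathcal F_T]\big|^2\le A\sqrt s .$$

This holds for every deterministic or $\mathcal F_0$-measurable drift, however irregular. For suitable $A$ it also holds if $b$ is an Itô semimartingale with bounded characteristics, or a sum of the two kinds.

**Theorem 3.3.** *Grant Assumption 3.1. Suppose that $u^\top c_tu\le v$ for all $t$, and let $0\le w\le v$ and $\nu\le H\le1$.*

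*(i) We have*
$$\mathbb E\big[|\widehat V_H-V|\,\mathbf 1(V\le w)\big]\lesssim\sqrt{wH}+H+\nu H^{-1/2}. \tag{3.1}$$
*In particular, $\mathbb E\|\widehat\Sigma_\nu-\Sigma\|\lesssim\nu^{1/2}$.*

*(ii) If Assumption 3.2 also holds, then*
$$\mathbb E\big[|\widehat V_H-V|\,\mathbf 1(V\le w)\big]\lesssim\sqrt{vwH}+H+\nu^2H^{-3/2}. \tag{3.2}$$
*In particular, for $0<v\le1$ and $H=(\nu v^{-1/2})\wedge\nu^{4/5}$,*
$$\mathbb E|\widehat V_H-V|\lesssim v^{3/4}\nu^{1/2}+\nu^{4/5}.$$

The three terms in (3.2) come from the martingale part of $D$, the drift and the noise. On the hypothesis only the last two remain, and they balance at $H=\nu^{4/5}$.

Since $V$ is random, hypothesis and alternative are events. Let $\mathcal P_n$ be the class of models satisfying Assumptions 3.1 and 3.2. For a test $\phi$ put
$$R_n(\phi,\rho)=\sup_{\mathcal P_n}\mathbb P(\phi=1,\,V=0)+\sup_{\mathcal P_n}\mathbb P(\phi=0,\,V\ge\rho).$$

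**Corollary 3.4.** *For $H=\nu^{4/5}$ and $K\ge1$, the test $\phi=\mathbf 1(\widehat V_H>KH)$ satisfies*
$$R_n(\phi,2KH)\lesssim K^{-1/2}.$$
*With $H=\nu^{2/3}$, the same bound holds over all models satisfying only Assumption 3.1.*

A slowly diverging $K=K_n$ makes both errors vanish without knowledge of $A$. In the Poisson model of [6], a different pre-processing almost removes the need for Assumption 3.2.

**Proposition 3.5.** *Consider the models satisfying Assumption 3.1 in which all streams are quote streams and, given $X$, independent Poisson processes with known constant $\lambda^j$. There is $H\asymp n^{-8/15}(\log n)^{1/5}$ such that, for every $K\ge1$, some test has risk $\lesssim K^{-1/2}+n^{-1}$ over this class at separation $2KH$.*

Testing the weaker hypothesis of equal integrated volatilities requires a joint limit law.

**Theorem 3.6.** *Grant Assumption 3.1. Suppose that $X$ and the filtered space do not depend on $n$, that $\sigma$ is càdlàg, and that $H\to0$ with $H/\nu\to\infty$. Then $H^{-1/2}(\widehat\Sigma_H-\Sigma)$ converges stably to a conditionally centred Gaussian matrix $U$ with*
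$$\operatorname{Cov}(U^{jl},U^{pq}\mid\mathcal F)=\frac{22}{9}\int_0^1\big(c_t^{jp}c_t^{lq}+c_t^{jq}c_t^{lp}\big)\,dt .$$
*Moreover,*
$$\frac9{4H}\sum_{k=4}^Nr_k^jr_k^p\,r_{k-2}^lr_{k-2}^q\ \xrightarrow{\ \mathbb P\ }\ \int_0^1c_t^{jp}c_t^{lq}\,dt. \tag{3.3}$$

The limit does not involve the order flows. The contrast $\widehat\Sigma^{11}_H-\widehat\Sigma^{22}_H$ has asymptotic variance
$$\frac{44}9\,H\int_0^1\big((c_t^{11})^2+(c_t^{22})^2-2(c_t^{12})^2\big)\,dt.$$
On the event that this integral is positive, studentizing by (3.3) gives a standard normal limit. This yields a test of $\Sigma^{11}=\Sigma^{22}$ for any pair of bid, ask or trade streams. The integral vanishes when the two streams share their efficient price, which is why that hypothesis needs the separate analysis above.

## 4. Lower bound for the rate of convergence

Let $\mathcal P_n(v)$ consist of the models in $\mathcal P_n$ with $u^\top c_tu\le v$ for all $t$.

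**Theorem 4.1.** *Let $d=2$ and $u=(-1,1)^\top$, with streams of any types.*

*(i) For every $\alpha\in(0,1)$ there is $\kappa>0$ such that*
$$\liminf_{n\to\infty}\ \inf_\phi R_n(\phi,\kappa\nu^{4/5})\ge1-\alpha.$$

*(ii) There is $\kappa>0$ such that, for all large $n$ and all $v\in[\nu^{4/5},1]$,*
$$\inf_{\widetilde V}\sup_{\mathcal P_n(v)}\mathbb P\Big(|\widetilde V-V|\ge\kappa\big(v^{3/4}\nu^{1/2}+\nu^{4/5}\big)\Big)\ge\frac14 .$$

*Both bounds hold already for conditionally independent Poisson streams with $\lambda^j\equiv1$, standard normal trade errors and $X^1$ a Brownian motion.*

In particular, Proposition 3.5 is optimal up to its logarithmic factor.

We reduce the problem in three steps and complete the proof in Appendix B. Take $1/H\in\mathbb N$, blocks $I_k=((k-1)H,kH]$ and
$$X^1=W,\qquad X^2=W+C+F.$$
Here $W$ is a scalar Brownian motion independent of $(C,F)$, and $F$ vanishes at all block ends. The coarse part $C$ is revealed to the statistician. Suppose first that both streams are quote streams.

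1. **Scale labels.** Let $\psi_0(z)\propto\exp\big(-1/((z-1)(2-z))\big)\mathbf 1(1<z<2)$ with $\int\psi_0^2=1$, and let $\varepsilon_i$ be i.i.d. with density $\psi_0^2$. For each stream let $(t_i,s_i)$ be an independent Poisson process on $[0,1]\times(0,\infty)$ with constant intensity $n/\mathbb E[\varepsilon_1^{-1}]$. By the mapping theorem,
$$\big(t_i,\ X^j_{t_i}\pm s_i\varepsilon_i\big)$$
is an ask or bid stream with $\lambda^j\equiv1$. We reveal all $(t_i,s_i)$ and call them the *design*. Given the design, the errors are smooth and have known scales.

2. **A shift experiment.** Given the design and $C$, the data for $F=0$ are a fixed function of $(W,(\varepsilon_i))$. Let $G$ vanish at the block ends and have a square integrable derivative. The data for general $F$ are the same function of a shifted argument: we add $G$ to $W$, add $\mp G(t_i)/s_i$ to the errors of stream 1, and add $\pm(F-G)(t_i)/s_i$ to those of stream 2. The squared length of this shift on block $k$ is
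$$x_k=\int_{I_k}G'(t)^2dt+\sum_{\text{stream 1},\ t_i\in I_k}\frac{G(t_i)^2}{s_i^2}+\sum_{\text{stream 2},\ t_i\in I_k}\frac{(F-G)(t_i)^2}{s_i^2}. \tag{4.1}$$

3. **Choice of the shift.** The function $G$ must be close to $0$ at precise points of stream 1 and close to $F$ at precise points of stream 2. Put
$$\varrho_j(t)=\inf_{i\in\text{stream }j}\big(|t-t_i|+s_i^2\big),\qquad G=\frac{\varrho_1}{\varrho_1+\varrho_2}\,\widetilde F, \tag{4.2}$$
where $\widetilde F$ interpolates $F$ linearly between the block ends and those times of stream 2 with $s_i^2\le h$. The resulting shift is linear in $F$.

If there is a trade stream, we label it as stream 2, take $G=0$, and let its errors be standard normal with $s_i=1$.

Appendix B shows that $x_k$ is of order $H\nu^{-2}\sup_{I_k}F^2$, as it would be in Gaussian white noise of level $\nu$. If $F$ is conditionally centred, block $k$ contributes only the square of this quantity to the squared Hellinger distance.

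## 5. Discussion

Bids and asks can be compared at a much finer scale than their volatilities can be measured. A discrepancy with $n^{-8/15}\ll V\ll n^{-1/3}$ lies below the estimation error of $\Sigma$, yet it is detected consistently. This does not require a parametric model of order arrivals, because (2.2) does not involve their level.

The results have several limits. Prices are continuous, and quote intensities are positive and finite at the boundary, so the other tail indices studied in [3] are not covered. The block length in Theorem 3.3(ii) depends on $v$, although that of the test does not. Corollary 3.4 bounds the error probabilities but gives no null distribution. Theorem 3.6 misses the optimal rate by a factor which may diverge arbitrarily slowly.

Finally, under Assumption 3.1 alone the drift may react instantly to the observation errors. For quotes we then know only that the separation rate lies between $n^{-8/15}$ and $n^{-4/9}$.

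## Appendix A. Proofs of Section 3

We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$-norm. The letter $\gamma$ denotes positive constants which may change from line to line.

### A.1. Records and block averages

**Lemma A.1.** *Let $T$ be a finite stopping time and $x\ge0$. For every stream,*
$$\mathbb P\big(\tau^j(T)-T>xh\mid\mathcal F_T\big)\lesssim e^{-\gamma x}. \tag{A.1}$$
*For trade streams this holds with $1/n$ in place of $h$. For an ask stream, $e_t=(Z_t-X^j_t)_+$ satisfies*
$$\mathbb P\big(e_{T+s}>x\sqrt h\mid\mathcal F_T\big)\lesssim e^{-\gamma x},\qquad s\ge h, \tag{A.2}$$
*and symmetrically for bids.*

*Proof.* For trades the intensity is at least $n/A$, which gives the claim. Consider asks and condition on $\mathcal F_T$.

Quotes within distance $x\sqrt h$ of the boundary arrive with intensity between $x/(Ah)$ and $Ax/h$. So a given interval of length $h$ after $T$ contains none with probability between $e^{-Ax}$ and $e^{-x/A}$. By the exponential martingale inequality, the oscillation of $X^j$ over an interval of length $2h$ after $T$ exceeds $x\sqrt h$ with probability $\lesssim e^{-\gamma x^2}$. These two facts give (A.2).

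For (A.1), consider the following three events:

- no quote within $L\sqrt h$ of the boundary arrives in $(T,T+h]$;
- a quote within $L\sqrt h/4$ of the boundary arrives in $(T+h,T+2h]$;
- $X^j$ oscillates by at most $L\sqrt h/4$ on $[T,T+2h]$.

Their intersection has probability at least
$$e^{-AL}\big(1-e^{-L/(4A)}\big)-O(e^{-\gamma L^2}),$$
which is a positive constant for a large fixed $L$. On the intersection, the lowest quote in $(T,T+2h]$ arrives after $T+h$ and is therefore a record. Iterating over consecutive intervals proves (A.1). ∎

In particular, $T_k-T_{k-1}=H+O(h)$ in every $L^p$, also conditionally on $\mathcal F_{T_{k-1}}$.

**Lemma A.2.** *We have*
$$\bar X_k=\frac1H\int_{S_k}^{S_k+H}X_t\,dt+\xi_k+\chi_k,$$
*where $\xi_k$ is $\mathcal F_{T_k}$-measurable, $\chi_k$ is $\mathcal F_{T_{k-1}}$-measurable, and*
$$\mathbb E[\xi_k\mid\mathcal F_{T_{k-1}}]=0,\qquad\|\xi_k\|_8\lesssim\nu H^{-1/2},\qquad|\chi_k|\lesssim h.$$

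*Proof.* Fix a stream, drop its index, write $S=S_k$ and condition on $\mathcal F_{T_{k-1}}$. The process
$$a_s=\operatorname{Leb}\{t\in[S,S+H]:\ t<s\le\tau(t)\}$$
is predictable and vanishes outside $(S,T_k]$. Integration by parts between consecutive records gives
$$H\bar X_k-\int_S^{S+H}X_t\,dt=\int a_s\,dX_s+\sum_{\text{records }s}a_s(\widehat X_s-X_s). \tag{A.3}$$

If $a_s>x$, there is no record in $(s-x,s)$. If $s>S+H$ and $a_s>0$, there is none in $(S+H,s)$. By (A.1), for every $p$,
$$\|a_s\|_p\lesssim h\exp\big(-\gamma(s-S-H)_+/h\big). \tag{A.4}$$
Hence the first term on the right of (A.3) has a drift part of $L^8$-norm $\lesssim hH$ and a martingale part of $L^8$-norm $\lesssim h\sqrt H$.

For a quote stream, a record at distance $z\in(0,e_s)$ from the boundary has error $\pm(2z-e_s)$. By (2.2) and the Lipschitz condition,
$$\Big|\int_0^{e_s}(2z-e_s)\,n\lambda_s(z)\,dz\Big|\lesssim ne_s^3.$$
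By (A.2), $\|ne_s^3\|_p\lesssim1$ for $s\ge S$. So the compensator of the sum in (A.3) has $L^8$-norm $\lesssim hH$. By the Burkholder–Rosenthal inequality, the eighth moment of the compensated sum is at most a constant times
$$\mathbb E\Big(\int a_s^2\,ne_s^3\,ds\Big)^4+\mathbb E\int a_s^8\,ne_s^9\,ds\lesssim h^8H^4+h^{11}H\lesssim(h\sqrt H)^8 .$$

For a trade stream the compensator vanishes and (A.4) holds with $1/n$ in place of $h$. The eighth moment is then $\lesssim(H/n)^4+n^{-7}H\lesssim(\nu\sqrt H)^8$.

Divide (A.3) by $H$, and let $\chi_k$ be its conditional mean and $\xi_k$ the remainder. ∎

### A.2. Asymptotic analysis of the estimator

We use an algebraic identity. Given real sequences $(z_k)$ and $(\bar z_k)$, put
$$m_k=z_k-z_{k-1},\qquad\eta_k=\bar z_k-z_{k-1},\qquad\beta_k=z_k-\bar z_k,\qquad q_k=\bar z_k-\bar z_{k-1}.$$
Then $m_k=\eta_k+\beta_k$ and $q_k=\eta_k+\beta_{k-1}$. With $g_k=\beta_k^2+2\beta_kq_k$, expanding both sides shows
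$$q_k^2+2q_kq_{k-1}=m_k^2+2\beta_{k-1}m_k+2q_{k-1}\eta_k+g_{k-1}-g_k. \tag{A.5}$$

*Proof of Theorem 3.3.* We may assume $v\le A|u|^2$. Write $D=D_0+B+M$ with $B_t=\int_0^tu^\top b_s\,ds$. By Lemma A.2, $u^\top\bar X_k=D_0+\bar M_k+\bar B_k$, where
$$\bar M_k=\frac1H\int_{S_k}^{S_k+H}M_t\,dt+u^\top\xi_k,\qquad\bar B_k=\frac1H\int_{S_k}^{S_k+H}B_t\,dt+u^\top\chi_k.$$
In this formula we stop $M$ when its bracket exceeds $w$, leaving $T_k$, $\xi_k$ and $\chi_k$ unchanged. On $\{V\le w\}$ this alters neither $V$ nor $\widehat V_H$.

Put $q_k=\bar M_k-\bar M_{k-1}$ and $\rho_k=\bar B_k-\bar B_{k-1}$, so that $u^\top r_k=q_k+\rho_k$. Unrestricted sums and maxima run over $k\le H^{-1}+1$. Note that $N\le H^{-1}$.

*Step 1: the martingale part.* Let $\Delta_k=\langle M\rangle_{T_k}-\langle M\rangle_{T_{k-1}}$. On $\{T_{k-1}\le t<T_k\}$ we have $T_k\le\max_j\tau^j(t+h+H)$, so $\mathbb E[T_k-t\mid\mathcal F_t]\lesssim H$ there. Therefore
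$$\mathbb E\Delta_k^2=2\,\mathbb E\int_{T_{k-1}}^{T_k}\big(\langle M\rangle_{T_k}-\langle M\rangle_t\big)\,d\langle M\rangle_t\lesssim vH\,\mathbb E\Delta_k.$$
Set
$$y_k=\sup_{T_{k-1}\le t\le T_k}|M_t-M_{T_{k-1}}|+|u^\top\xi_k|+\Delta_k^{1/2}.$$
Since $\sum\Delta_k\le w$, Burkholder's inequality and Lemma A.2 give
$$\sum\mathbb Ey_k^2\lesssim w+\nu^2H^{-2},\qquad\sum\mathbb Ey_k^4\lesssim vwH+\nu^4H^{-3}. \tag{A.6}$$

Apply (A.5) with $z_k=M_{T_k}$ and $\bar z_k=\bar M_k$. The variables
$$\zeta_k=m_k^2-\Delta_k+2\beta_{k-1}m_k+2q_{k-1}\eta_k$$
are martingale differences for $(\mathcal F_{T_k})$, and $|\zeta_k|\lesssim y_k^2+y_{k-1}^2+y_{k-2}^2$. The terms $g_k$ telescope. The sum $\sum_{k=3}^N\Delta_k$ differs from $\langle M\rangle_1$ by at most $\Delta_1+\Delta_2+\Delta_{N+1}$. All these end terms are $\lesssim\max_ky_k^2\le(\sum y_k^4)^{1/2}$. Doob's inequality and (A.6) yield
$$\mathbb E\Big|\sum_{k=3}^N(q_k^2+2q_kq_{k-1})-\langle M\rangle_1\Big|\lesssim\sqrt{vwH}+\nu^2H^{-3/2}. \tag{A.7}$$

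*Step 2: the drift.* As $B$ is Lipschitz, there is a constant $L$ with $\|(|\rho_k|-LH)_+\|_2\lesssim h$. In particular $\|\rho_k\|_2\lesssim H$, and the terms of $\widehat V_H$ which are quadratic in $\rho$ contribute $O(H)$.

What remains are three sums $\sum q_k\rho_{k+i}$ with $i\in\{-1,0,1\}$, each with a fixed lower and a random upper limit. By Cauchy–Schwarz and (A.6), their $L^1$-norms are $\lesssim(\sqrt w+\nu/H)\sqrt H$. Together with (A.7) and $\nu\le H$, this proves (3.1). The bound for $\widehat\Sigma_\nu$ follows by polarization.

*Step 3: the cross terms under Assumption 3.2.* Fix $k$ and put $T=T_{k-2}$. For $l\in\{k-1,k,k+1\}$ we have
$$\|S_l-T-(l-k+1)H\|_2\lesssim h.$$
Moving the window in $\bar B_l$ so that it starts at $T+(l-k+1)H$, and dropping $\chi_l$, therefore costs $O(h)$ in $L^2$. Next replace $b_{T+s}$ by $\mathbb E[b_{T+s}\mid\mathcal F_T]$ for $s\le3H$. By Assumption 3.2 this costs $O(H^{5/4})$. The result is $\mathcal F_T$-measurable, and so is $\bar B_{k-2}$.

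After truncation at $\pm LH$, we obtain $\mathcal F_{T_{k-2}}$-measurable variables $\tilde\rho_{k,i}$ with
$$|\tilde\rho_{k,i}|\le LH,\qquad\|\rho_{k+i}-\tilde\rho_{k,i}\|_2\lesssim h+H^{5/4}.$$
Since $\mathbb E[q_k\mid\mathcal F_{T_{k-2}}]=0$, the sums of $q_k\tilde\rho_{k,i}$ over even and over odd $k$ are martingales. We use Doob's inequality for them and Cauchy–Schwarz for the remainder. The cross terms are then bounded in $L^1$ by a constant times
$$\Big(\sqrt w+\frac\nu H\Big)\Big(H+\frac{h+H^{5/4}}{\sqrt H}\Big)\lesssim\big(\sqrt wH^{1/4}+\nu H^{-3/4}\big)\big(\nu H^{-3/4}+\sqrt H\big)\lesssim w\sqrt H+\nu^2H^{-3/2}+H.$$
As $w\le v$, this proves (3.2). The last assertion is the case $w=v$. ∎

*Proof of Corollary 3.4.* Take $v=A|u|^2$. With $H=\nu^{4/5}$ in (3.2), or $H=\nu^{2/3}$ in (3.1), we get
$$\mathbb E\big[|\widehat V_H-V|\mathbf 1(V\le w)\big]\lesssim\sqrt{wH}+H,\qquad w\ge0. \tag{A.8}$$
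For $w=0$, Markov's inequality bounds the first error by $O(1/K)$.

If $\phi=0$ and $2^iKH\le V<2^{i+1}KH$ with $i\ge1$, then $|\widehat V_H-V|\ge2^{i-1}KH$. By (A.8) this event has probability $\lesssim(2^iK)^{-1/2}$. Summing over $i$ bounds the second error. ∎

*Proof of Proposition 3.5.* We use the blockwise estimator of [13]. Put $\ell=L\sqrt{h\log n}$, with $L$ so large that, with probability $1-O(1/n)$, every $X^j$ oscillates by at most $\ell$ on every bin $J=((i-1)h,ih]\subseteq[0,1]$. Call this event $\Omega_n$.

For an ask stream let $N_J(y)$ count the quotes in $J$ up to height $y$. Let $y_J$ be the height of the lowest quote in $J$ plus $\ell$, and put
$$\check X_J=y_J-\frac{N_J(y_J)}{n\lambda h}.$$
Bids are treated symmetrically.

Given $X$, the process $N_J$ is Poisson in $y$ with compensator $\Lambda(y)=n\lambda\int_J(y-X_t)_+\,dt$, and $y_J$ is a stopping level. On $\Omega_n$ we have $y_J\ge\sup_JX$, whence
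$$\check X_J-\frac1h\int_JX_t\,dt=\frac{\Lambda(y_J)-N_J(y_J)}{n\lambda h}.$$
Moreover, $\Lambda(y_J)$ is at most a standard exponential variable plus $O(\sqrt{\log n})$. By optional stopping and the Burkholder–Rosenthal inequality, these errors are conditionally centred with fourth moments $\lesssim h^2\log n$. They are conditionally independent across bins.

Put $\nu_*=h(\log n)^{1/4}$ and let $H\asymp\nu_*^{4/5}$ be a multiple of $h$. Average the $\check X_J$ over the blocks $((k-1)H,kH]$ and insert these averages in (2.4). Given $X$ in $\Omega_n$, their errors are independent and centred with $L^4$-norm $\lesssim\nu_*H^{-1/2}$. On $\Omega_n\cap\{V\le w\}$, the statistic splits into three parts.

- The noise-free part differs from $V$ by $O(\sqrt{wH}+H)$ in $L^1$. This follows from Steps 1 and 2 above with $S_k=(k-1)H$, $T_k=kH$ and $\xi_k=\chi_k=0$. Its squared increments sum to $O(w+H)$ in $L^1$.
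- The part linear in the errors is centred given $X$. Its $L^1$-norm is $\lesssim\nu_*H^{-1/2}\sqrt{w+H}$.
- The part quadratic in the errors is $O(\nu_*^2H^{-3/2})$, by (A.5) with $z_k=0$.

Thus (A.8) holds on $\Omega_n$, and the proof of Corollary 3.4 applies. ∎

*Proof of Theorem 3.6.* For $t\in(T_{k-1},T_k]$ and $k\ge3$ put
$$\omega_t=1\wedge\big((S_k+H-t)/H\big)_+,\qquad\Phi_t=X_t-\bar X_{k-1}+\omega_tr_{k-1},$$
and let $\Phi=0$ on $[0,T_2]$. Apply (A.5) with $z_k=D_{T_k}$ and $\bar z_k=u^\top\bar X_k$. By Lemma A.2,
$$\eta_k=\int_{T_{k-1}}^{T_k}\omega_t\,dD_t+u^\top(\xi_k+\chi_k).$$

The sum of the terms $q_{k-1}u^\top\xi_k$ is a martingale of size $O_{\mathbb P}(\nu H^{-1/2})$. The sum of the terms $q_{k-1}u^\top\chi_k$ is $O_{\mathbb P}(hH^{-1/2})$. Both are $o_{\mathbb P}(\sqrt H)$. Each end term is bounded by a maximum of $O(1/H)$ variables of $L^4$-norm $O(H)$, so it is $O_{\mathbb P}(H^{3/4})$. Itô's formula for $m_k^2$ and polarization give
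$$\widehat\Sigma_H-\Sigma=\int_0^1\big(\Phi_t\,dX_t^\top+dX_t\,\Phi_t^\top\big)+o_{\mathbb P}(\sqrt H). \tag{A.9}$$

We claim that, for $t\le1$,
$$H^{-1/2}\int_0^t\Phi_s\,ds\xrightarrow{\mathbb P}0,\qquad H^{-1}\int_0^t\Phi_s\Phi_s^\top ds\xrightarrow{\mathbb P}\frac{11}9\int_0^tc_s\,ds. \tag{A.10}$$
Consider the integrals $H^{-3/2}\int\Phi$ and $H^{-2}\int\Phi\Phi^\top$ over block $k$, and put $T=T_{k-3}$. Compare them with the versions obtained by deleting noise and drift, freezing $\sigma$ at $\sigma_T$, and using three adjacent blocks of exact length $H$ starting at $T$. By Lemmas A.1 and A.2 and $\nu/H\to0$, the $L^1$-difference on $\{T\le1\}$ is
$$\lesssim o(1)+\Big\|\mathbf 1(T\le1)\sup_{s\le3H}|\sigma_{T+s}-\sigma_T|\Big\|_8 .$$
Multiplied by $H$ and summed over $k$, this tends to zero, because $\sigma$ is bounded and càdlàg and the $T_k$ are at least $H$ apart.

In the comparison model, the terms $X_{T_{k-1}}-\bar X_{k-1}$ and $r_{k-1}$ have conditional covariance matrices $Hc_T/3$ and $2Hc_T/3$, and cross-covariance $Hc_T/6$. Given $\mathcal F_T$, the two integrals therefore have means $0$ and
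$$c_T\int_0^1\Big(s+\frac13+\frac23(1-s)^2+\frac13(1-s)\Big)ds=\frac{11}9c_T.$$
After centring, they form three martingale difference sequences, according to $k$ modulo 3, with bounded variances. This proves (A.10). The same comparison over four blocks proves (3.3), since there $r_k$ and $r_{k-2}$ are conditionally independent with covariance $2Hc_T/3$.

We also have $\mathbb E\int_0^1|\Phi_t|^4dt\lesssim H^2$. Approximation by step functions thus extends (A.10) to integrals against any fixed bounded measurable process. Taking $b$ shows that the drift in (A.9) is $o_{\mathbb P}(\sqrt H)$. Taking $\sigma$ and $c$ shows that the normalized martingale part has asymptotically vanishing covariation with $W$, and that its brackets converge to the stated covariances on every $[0,t]$. For stochastic integrals with respect to $W$, these two properties imply stable convergence to the conditionally Gaussian limit [12, Theorem IX.7.3]. ∎

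## Appendix B. Proof of Theorem 4.1

Write $\mathfrak h$ for the Hellinger distance. On each block, expand the increments of $W$ in independent standard normal coordinates. The law $Q$ of $(W,(\varepsilon_i))$ then becomes a countable product of standard normal laws and laws with density $\psi_0^2$. Let $Q_g$ be its translate by $g\in\ell^2$. The shift of Section 4 has squared $\ell^2$-norm $x_k$ on block $k$.

**Lemma B.1.** *For deterministic shifts, $\mathfrak h^2(Q_g,Q_{g'})\lesssim|g-g'|^2$. For a random shift $g$ with centred coordinates,*
$$\mathfrak h^2(\mathbb E\,Q_g,\,Q)\lesssim\mathbb E|g|^4.$$

*Proof.* Hellinger distances are limits of those of finite-dimensional marginals. It therefore suffices to prove dimension-free bounds for a finite product with root density $\psi=\prod_i\psi_i$.

By Plancherel's identity, the directional derivatives satisfy
$$\int(\partial_g^p\psi)^2=\mathbb E\Big(\sum_ig_i\vartheta_i\Big)^{2p}\lesssim|g|^{2p},\qquad p=1,2.$$
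Here the $\vartheta_i$ are independent with densities proportional to $|\hat\psi_i|^2$, so they are symmetric with bounded fourth moments. The case $p=1$ proves the first claim. The case $p=2$ gives
$$\psi(\cdot-g)=\psi-\partial_g\psi+R_g,\qquad\int R_g^2\lesssim|g|^4.$$

For centred random $g$ we have $\mathbb E(\psi-\partial_g\psi)^2=\psi^2+\mathbb E(\partial_g\psi)^2$. The triangle inequality in $L^2$ of the law of $g$ gives, pointwise,
$$\Big|\big(\mathbb E\,\psi(\cdot-g)^2\big)^{1/2}-\psi\Big|\le\frac{\mathbb E(\partial_g\psi)^2}{2\psi}+\big(\mathbb ER_g^2\big)^{1/2}.$$
The quotient is read as zero where $\psi=0$, since $\partial_g\psi$ vanishes there. Finally,
$$\int\frac{(\partial_g\psi)^4}{\psi^2}=\mathbb E_Q\Big(\sum_ig_i\frac{\psi_i'}{\psi_i}\Big)^4\lesssim|g|^4,$$
because under $Q$ the ratios $\psi_i'/\psi_i$ are independent and centred with bounded fourth moments. Square the pointwise bound, apply Jensen's inequality and integrate. ∎

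With probability $1-O(1/n)$, no quote has a label $s_i<n^{-2}$. We condition on this event, which changes total variation distances by $O(1/n)$. The designs remain independent Poisson processes, and $\varrho_j\ge n^{-4}$.

**Lemma B.2.** *Let $H\ge\nu$. Let $F$ be independent of the design and vanish at the block ends. Suppose that, for some $\theta>0$,*
$$\Big\|\sup_{I_k}|F|\Big\|_4\lesssim\theta\sqrt H,\qquad\|F_t-F_s\|_4\lesssim\theta\sqrt{|t-s|}\quad(s,t\in I_k).$$
*Then $\mathbb Ex_k\lesssim\theta^2H^2\nu^{-2}$. If $H\ge\nu\log^2n$, then also $\|x_k\|_2\lesssim\theta^2H^2\nu^{-2}$.*

*Proof.* With a trade stream, $x_k$ is at most $\sup_{I_k}F^2$ times an independent Poisson variable of mean $nH=H\nu^{-2}$. Both claims follow.

Now consider two quote streams, so that $\nu=h$. The functions $\varrho_j$ are 1-Lipschitz, and $\varrho_j(t_i)\le s_i^2$ at the points of stream $j$. Hence the weight $\varrho_1/(\varrho_1+\varrho_2)$ has three properties:

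- its derivative is bounded in absolute value by $1/(\varrho_1+\varrho_2)$;
- it is at most $1\wedge(s_i^2/\varrho_2(t_i))$ at points of stream 1;
- it is within $1\wedge(s_i^2/\varrho_1(t_i))$ of one at points of stream 2.

At points of stream 2 with $s_i^2\le h$ we have $\widetilde F=F$. At the others we use $|F-G|\le2\sup_{I_k}|F|$. With $\tilde\varrho_j=\varrho_j\wedge h$, formula (4.1) gives
$$x_k\lesssim\int_{I_k}\widetilde F'(t)^2dt+(\mathcal E_0+\mathcal E_1+\mathcal E_2)\sup_{I_k}F^2, \tag{B.1}$$
where, for $j=1,2$,
$$\mathcal E_0=\int_{I_k}\frac{dt}{(\varrho_1\vee\varrho_2)(t)^2},\qquad\mathcal E_j=\sum_{\text{stream }j,\ t_i\in I_k}\frac1{s_i^2\vee\tilde\varrho_{3-j}(t_i)}.$$

*The interpolation term.* Given the design, each interpolation interval contributes $O(\theta^2)$ in $L^2$ to the integral in (B.1). The number of interior nodes is Poisson with mean of order $nH\sqrt h=H/h$. So the integral has $L^2$-norm $\lesssim\theta^2H/h\le\theta^2H^2/h^2$.

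*The term $\mathcal E_0$.* The event $\{\varrho_j(t)\le x\}$ depends only on design points within time $x$ of $t$, and
$$\mathbb P(\varrho_j(t)\le x)\lesssim nx^{3/2}=(x/h)^{3/2}. \tag{B.2}$$
Let $L(x)=\operatorname{Leb}\{t\in I_k:(\varrho_1\vee\varrho_2)(t)\le x\}$. The two streams are independent, and so are the events at times more than $2x$ apart. Hence
$$\mathbb EL(x)\lesssim H(x/h)^3,\qquad\operatorname{Var}L(x)\lesssim Hx(x/h)^3.$$
Since $\mathcal E_0\le Hh^{-2}+2\int_{n^{-4}}^hx^{-3}L(x)\,dx$, Minkowski's inequality gives
$$\mathbb E\,\mathcal E_0\lesssim Hh^{-2},\qquad\|\mathcal E_0\|_2\lesssim Hh^{-2}+\sqrt H\,h^{-3/2}\log n. \tag{B.3}$$

*The terms $\mathcal E_1$ and $\mathcal E_2$.* Given the other stream, $\mathcal E_j$ is a Poisson sum. Integrating over the label $s$ shows that its conditional mean is $\lesssim n\int_{I_k}\tilde\varrho_{3-j}^{-1/2}\,dt$ and its conditional variance is $\lesssim n\int_{I_k}\tilde\varrho_{3-j}^{-3/2}\,dt$. By (B.2) and $\varrho_j\ge n^{-4}$,
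$$\mathbb E\,\tilde\varrho_j(t)^{-1}\lesssim h^{-1},\qquad\mathbb E\,\tilde\varrho_j(t)^{-3/2}\lesssim h^{-3/2}\log n.$$
As $n=h^{-3/2}$, the bounds (B.3) hold for $\mathcal E_1$ and $\mathcal E_2$ as well.

For $H\ge h\log^2n$, the $L^2$-bound in (B.3) is $O(Hh^{-2})$. Insert these estimates in (B.1) and use the independence of $F$ and the design. ∎

*Proof of Theorem 4.1(i).* Choose $H\in[\nu^{4/5},2\nu^{4/5}]$ with $1/H\in\mathbb N$, and put $\theta^2=\delta H$ for a small $\delta\in(0,1/2]$. We compare a martingale with a Lipschitz process that has the same values at the block ends.

Let $\beta^1,\beta^2,\dots$ be independent standard Brownian motions. Define $M_0=0$ and
$$M_{(k-1+s)H}-M_{(k-1)H}=\theta\sqrt H\,e^{(s-1)/2}\sin\beta^k_s,\qquad 0\le s\le1.$$
By Itô's formula, $M$ is a continuous martingale with spot variance at most $\theta^2$. By the law of large numbers,
$$\theta^{-2}\langle M\rangle_1\xrightarrow{\mathbb P}c_*:=\int_0^1e^{s-1}\,\mathbb E\cos^2\beta^1_s\,ds>0.$$

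Let $\mathcal R$ be the $\sigma$-field generated by the residues of the $\beta^k_1$ modulo $2\pi$, and put $C_t=\mathbb E[M_t\mid\mathcal R]$. Conditioning first on $\beta^k_1$ gives
$$C_{(k-1+s)H}-C_{(k-1)H}=\theta\sqrt H\,e^{(s^2-1)/2}\,\mathbb E\big[\sin(s\beta_1^k)\mid\mathcal R\big].$$
In particular, $C=M$ at the block ends. Given $\mathcal R$, the variable $\beta^k_1$ has a discrete Gaussian law on a translate of $2\pi\mathbb Z$. Its first absolute moment is bounded uniformly in the translate. Hence $|C'|\lesssim\theta/\sqrt H=\sqrt\delta$.

Consider the following two models.

- Under $\mathbb P_0$, let $D=C$ with $\mathcal R\subseteq\mathcal F_0$. Then $V=0$, and the drift is $\mathcal F_0$-measurable and bounded by one for small $\delta$.
- Under $\mathbb P_1$, let $D=M$, with the natural filtration of the driving processes. The drift is zero, and $V\ge c_*\delta H/2$ with probability tending to one.

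Both belong to $\mathcal P_n(v)$ for every $v\ge\nu^{4/5}$.

Reveal $\mathcal R$ and the design, which have the same law in both models. In the notation of Section 4, $F=0$ under $\mathbb P_0$ and $F=M-C$ under $\mathbb P_1$. The latter process satisfies the conditions of Lemma B.2.

Given the revealed variables, the blocks of $M-C$ are independent and centred. The shift on each block is linear in the corresponding block of $F$, so the same holds for the shifts. By subadditivity of $\mathfrak h^2$ and Lemmas B.1 and B.2, the squared Hellinger distance between the two experiments is
$$\lesssim\sum_{k=1}^{1/H}\mathbb Ex_k^2\lesssim\theta^4H^3\nu^{-4}=\delta^2H^5\nu^{-4}\lesssim\delta^2.$$
The laws of the observations are therefore within $O(\delta)+O(1/n)$ in total variation. Choosing $\delta$ small in terms of $\alpha$ proves (i) with $\kappa=c_*\delta/2$. ∎

*Proof of Theorem 4.1(ii).* The pair of models above gives the lower bound of order $\nu^{4/5}$. It remains to obtain the order $v^{3/4}\nu^{1/2}$.

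Let $D=\theta W'$ with an independent Brownian motion $W'$, and compare
$$\theta_0=\sqrt v,\qquad\theta_1=(1-\eta)\theta_0,\qquad\eta=\delta\nu^{1/2}v^{-1/4}.$$
Choose $H\in[\nu v^{-1/2},2\nu v^{-1/2}]$ with $1/H\in\mathbb N$. Let $C$ be the linear interpolation of $D$ between the block ends. Then $F=\theta F^\circ$, where $F^\circ$ consists of Brownian bridges independent of $C$. Reveal $C$, $F^\circ$ and the design.

The two laws of $C$ are those of $1/H$ independent Gaussian increments. Their squared Hellinger distance is $\lesssim\eta^2/H$. Given the revealed variables, the two shifts differ by the shift belonging to $\eta\theta_0F^\circ$. The first parts of Lemmas B.1 and B.2 therefore bound the total squared Hellinger distance by a constant times
$$\frac{\eta^2}H+\frac{\eta^2vH}{\nu^2}\lesssim\frac{\eta^2\sqrt v}{\nu}=\delta^2.$$
The two values of $V$ differ by at least $\eta v=\delta v^{3/4}\nu^{1/2}$. For small $\delta$ and large $n$ the total variation distance is below $1/2$. So every estimator errs by at least half of this difference with probability at least $1/4$ in one of the two models.

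Taking the larger of the two lower bounds completes the proof. ∎

## References

[1] Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2011). Multivariate realised kernels: consistent positive semi-definite estimators of the covariation of equity prices with noise and non-synchronous trading. *J. Econometrics* **162** 149–169.

[2] Bibinger, M. (2024). Inference on the intraday spot volatility from high-frequency order prices with irregular microstructure noise. *J. Appl. Probab.* **61** 858–885.

[3] Bibinger, M., Grüber, A. and Jirak, M. (2026). Asset-specific limit order microstructure noise: parameter estimation and empirical evidence. arXiv:2608.05838.

[4] Bibinger, M., Hautsch, N., Malec, P. and Reiß, M. (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. *Ann. Statist.* **42** 1312–1346.

[5] Bibinger, M., Hautsch, N. and Ristig, A. (2026). Jump detection in high-frequency order prices. *J. Econometrics* **253** 106133.

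[6] Bibinger, M., Jirak, M. and Reiß, M. (2016). Volatility estimation under one-sided errors with applications to limit order books. *Ann. Appl. Probab.* **26** 2754–2790.

[7] Fissler, T. and Podolskij, M. (2017). Testing the maximal rank of the volatility process for continuous diffusions observed with noise. *Bernoulli* **23** 3021–3066.

[8] Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* **5** 225–242.

[9] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

[10] Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* **119** 2249–2276.

[11] Jacod, J. and Podolskij, M. (2013). A test for the rank of the volatility process: the random perturbation approach. *Ann. Statist.* **41** 2391–2427.

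[12] Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

[13] Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* **23** 1022–1055.

[14] Reiß, M. and Winkelmann, L. (2023). Inference on the maximal rank of time-varying covariance matrices using high-frequency data. *Ann. Statist.* **51** 791–815.

[15] Robson, D. S. and Whitlock, J. H. (1964). Estimation of a truncation point. *Biometrika* **51** 33–39.

[16] Zhou, B. (1996). High-frequency data and volatility in foreign-exchange rates. *J. Bus. Econom. Statist.* **14** 45–52.
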